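\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\ulam}{\underline\lambda}
\newcommand{\olam}{\overline\lambda}

\begin{document}

\title{When Does Small Measurement Noise Impose an Error Floor? Exponentially Convergent Local Parameter Estimation for Controllable Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately the constant parameters of a smooth, controllable nonlinear system can be estimated when its state is measured with bounded but otherwise arbitrary noise. The estimator knows the parameter and the initial state approximately, chooses the input, and must keep state and input in a compact set. We introduce an excitation condition under which a hybrid algorithm, with memory growing linearly in time, drives the estimation error to zero exponentially fast for every noise signal below a fixed level. A small process disturbance adds an error proportional to its size. For plants with an exponentially stable, linearly controllable equilibrium, the condition is also necessary for the noise gain of any deterministic estimator to decay exponentially. For plants satisfying a generic Lie rank condition, one degenerate case aside, such decay is possible if and only if some Floquet exponent takes both signs over the linearly controllable periodic motions. If instead each exponent keeps one sign and stays away from zero, every deterministic estimator has an error floor proportional to the noise. For the bias torque of a rigid spacecraft with rate measurements, exponential decay is possible exactly when the principal moments of inertia are distinct.
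\end{abstract}

\section{Introduction}

\subsection{Background}
We consider the estimation of a constant vector $\theta$ in the plant
\begin{equation}\label{eq:plant}
\dot x=f(x,u,\theta)+d(t),\qquad y=x+\nu(t),
\end{equation}
where $u$ is the input, $d$ is a process disturbance, and $\nu$ is measurement noise. An important special case is linear parametric uncertainty, $f=f_0(x,u)+\phi(x,u)\theta$.

The usual excitation conditions bound an integral of $\phi^\top\phi$ from below \cite{Sastry}. Under such conditions, $\theta$ can be recovered in finite time from noise-free data \cite{Adetola,Hartman,Saoud}. Johnson, Saoud, and Sanfelice \cite{JSS} achieve this for nonlinear plants with a known regressor by a hybrid estimator with a well-conditioned reset. Under persistence of excitation and with $d=0$, they also obtain
\begin{equation}\label{eq:floor}
|\hat\theta(t)-\theta|\le\kappa\|\nu\|_\infty
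\end{equation}
after the first reset. This bound does not improve as data accumulate. Such error floors are familiar from worst-case identification \cite{Milanese,Tse}, and guarantees of vanishing error usually rest on probabilistic assumptions, as in \cite{Musavi}.

A floor is not always present. For $\dot x=u+\theta$, two measurements $t$ seconds apart determine $\theta$ to within $2\|\nu\|_\infty/t$. It is therefore natural to ask which plants have a floor, and how fast the error can vanish in bounded operation for the others. The regressor does not decide this. The plant $\dot x=x^2+u+\theta$ has $\phi\equiv1$ along every trajectory. We will see that it has a floor when operated in $1/2<x<2$, and that its error can be made to vanish exponentially fast when it is operated in $-2<x<2$.

\subsection{Contributions}
Our results concern smooth plants that are controllable in the sense of Assumption~\ref{as:ctrl}, and deterministic estimators that choose the input. They are local: the noise, the disturbance, and the prior errors in $\theta$ and $x(0)$ must be below a level that depends on the plant but not on time or on the desired accuracy.
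\begin{itemize}
\item \underline{Convergence under persistent noise:} under a condition that we call exponential excitation, a hybrid algorithm keeps $(x,u)$ in a compact set and, after a fixed time, guarantees
\[
|\hat\theta(t)-\theta|\le\kappa\big(\mathrm e^{-ct}\|\nu\|_\infty+\|d\|_\infty\big)
\]
for every such noise signal (Theorem~\ref{th:main}). Each reset solves a strongly convex problem whose scaled condition number is uniformly bounded. No estimator has a noise gain that decays faster than exponentially (Lemma~\ref{lem:gain}).
\item \underline{Unavoidable floors:} if each Floquet exponent keeps one sign and stays away from zero over the linearly controllable periodic motions, then no estimator or bounded experiment improves the order of \eqref{eq:floor} (Theorem~\ref{th:floor}).
\item \underline{Necessary and sufficient conditions:} Theorem~\ref{th:iff} covers all plants that have an exponentially stable motion of this kind, and all nondegenerate plants that satisfy a generic rank condition. For these plants, either exponential excitation is possible or every noise gain is at least of order $t^{-n}$, where $n$ is the state dimension. In the second class, exponential excitation is possible exactly when a Floquet exponent changes sign.
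\end{itemize}

The estimator in \cite{JSS} accepts a given input, needs no smallness assumptions, and has fixed dimension. We give up these features in order to replace the constant gain in \eqref{eq:floor} by one that decays exponentially. Inputs are also designed for nonlinear identification in \cite{Annabi}, where the aim is to produce a known regressor from saturated outputs.

The mechanism that we use has several antecedents. Amplifying a weak signal by switching from a damped to an unstable regime is the principle of Armstrong's superregenerative receiver \cite{Armstrong}. Dawson, Grebogi, Sauer, and Yorke \cite{Dawson} observed that a Lyapunov exponent fluctuating about zero obstructs shadowing, and shadowing times are used to estimate parameters in \cite{Smith}. For deterministic systems with random observation noise, Horbelt and Timmer \cite{Horbelt} found power-law and exponential scaling of the precision, numerically and in special cases analytically. We know of no earlier characterization of the controlled plants whose worst-case noise gain can decay exponentially.

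Our convergence proof adapts the exponential dichotomy analysis of connecting orbits due to Palmer \cite{Palmer} and Beyn \cite{Beyn} to an input that is perturbed by noisy feedback. Floquet spectra of control systems are studied in \cite{Colonius}. Our converse results pass from periodic motions to arbitrary ones by the strategy of Kassel and Potrie \cite{KP}, which combines theorems of Benoist \cite{Benoist} and of Bochi and Gourmelon \cite{BG}.

\subsection{Organization of the Paper}
Section~\ref{sec:pre} fixes notation and Section~\ref{sec:alg} constructs the algorithm. Section~\ref{sec:conv} proves convergence, and Section~\ref{sec:lim} proves the converse results. Section~\ref{sec:sc} treats the spacecraft, and Section~\ref{sec:end} concludes. Lemmas~\ref{lem:close} and~\ref{lem:zar} are proved in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
We write $|\cdot|$ for Euclidean and induced norms, and $\|\cdot\|_\infty$ for the supremum norm of a signal or sequence. The singular values of a square matrix are $\sigma_1\ge\sigma_2\ge\cdots$, and its eigenvalues $\mu_1,\mu_2,\dots$ are ordered by nonincreasing modulus. The $j$-th standard basis vector is $\mathbf e_j$. The letters $c$ and $\kappa$ denote positive constants that may change from line to line. They may depend on the plant, the fixed design data, and the compact set under discussion. They never depend on time, on $\theta$, $\nu$, $d$, or on the depth $N$ introduced below.

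\subsection{Preliminaries on hybrid systems}
A hybrid system \cite{GST} flows according to a differential equation while its state is in a flow set $C$, and is reset when its state is in a jump set $D$. In this paper, jumps are triggered by a timer and are separated by a positive minimum time. We therefore omit the jump counter and regard the state as a right-continuous function of $t$. A solution is complete if it is defined for all $t\ge0$.

\subsection{Preliminaries on controlled trajectories}
Let $X\subset\R^n$, $U\subset\R^{n_u}$, and $\Theta\subset\R^p$ be open, and let $f:X\times U\times\Theta\to\R^n$ be $C^\infty$. The signals $u$ and $d$ are measurable. Fix nominal values $x_0\in X$ and $\theta_0\in\Theta$.

A \emph{nominal trajectory} is a solution $(\bar x,\bar u)$ of $\dot x=f(x,u,\theta_0)$ with values in a compact subset of $X\times U$. Let $A(t)$, $B(t)$, $\phi(t)$ be the derivatives of $f$ in $x$, $u$, $\theta$ along it. Its \emph{sensitivity equation} is
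\begin{equation}\label{eq:sens}
\dot e=A(t)e+\phi(t)\vartheta,\qquad\dot\vartheta=0.
\end{equation}
For a nominal trajectory $\gamma=(\bar x_\gamma,\bar u_\gamma)$ on $[0,T_\gamma]$, let $\Omega$ be the transition matrix of $A$. The transition matrix of \eqref{eq:sens} over $[0,T_\gamma]$ and the controllability Gramian are
\begin{equation}\label{eq:Phi}
\Phi_\gamma=\begin{bmatrix}M_\gamma&S_\gamma\\0&I\end{bmatrix},\qquad
Q_\gamma=\int_0^{T_\gamma}\Omega(T_\gamma,\tau)B(\tau)B(\tau)^\top\Omega(T_\gamma,\tau)^\top d\tau .
\end{equation}
We call $\gamma$ a \emph{maneuver} if $Q_\gamma$ is nonsingular. A \emph{cycle} is a maneuver that ends where it starts, at its \emph{base point}. For instance, holding an equilibrium with controllable linearization for any positive time is a cycle. A finite concatenation of nominal trajectories is a maneuver as soon as one of its pieces is. The following assumption is in force throughout the paper.

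\begin{assumption}\label{as:ctrl}
For all $x,x'\in X$ there is a maneuver from $x$ to $x'$.
\end{assumption}

\section{Hybrid Estimation Algorithm}\label{sec:alg}

\subsection{Problem Statement}
An \emph{estimator} is a deterministic rule that computes $u(t)$ and $\hat\theta(t)$ from the restriction of $y$ to $[0,t]$. Its memory and computation are unrestricted. The \emph{size} of a closed-loop run is
\[
\delta:=\max\{|x(0)-x_0|,\ |\theta-\theta_0|,\ \|\nu\|_\infty\}.
\]
The \emph{nominal run} is the one with $\delta=0$ and $d=0$.

\begin{definition}\label{def:gain}
An estimator has \emph{noise gain} $t\mapsto\Gamma(t)$ if there are $\delta_0,T_0>0$ and a compact set $\K\subset X\times U$ such that, for $d=0$ and $\delta\le\delta_0$, the closed loop has a unique maximal solution, this solution is complete, $(x,u)$ stays in $\K$, and
\[
|\hat\theta(t)-\theta|\le\Gamma(t)\,\delta\qquad\forall t\ge T_0 .
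\]
\end{definition}

Since $\delta_0$ does not depend on $t$, a gain that tends to zero implies exact convergence under noise that never fades.

\medskip\noindent\textbf{Problem Statement:} Determine for which plants \eqref{eq:plant} some estimator has an exponentially decaying noise gain, and construct such an estimator.

\subsection{Problem Solution}
In a stable regime, the state is determined by $\theta$ and the past input. In a completely unstable regime, a state that remains nearby is determined by $\theta$ and the future input. When the plant is steered from the first regime to the second, the two descriptions must agree. This gives an equation for $\theta$ that involves only the applied input. The sensor is needed to keep the plant near the unstable regime, but its errors reach the plant only through that known input. The construction below extends this idea to regimes with both stable and unstable modes.

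A \emph{probe} is a triple $(\gamma_-,\gamma_0,\gamma_+)$, where $\gamma_\pm$ are cycles and $\gamma_0$ is a maneuver from the base point of $\gamma_-$ to that of $\gamma_+$. We set $\gamma_k:=\gamma_-$ for $k<0$ and $\gamma_k:=\gamma_+$ for $k>0$. Fix $m$ probes, indexed by a superscript $j$, and write $\Phi^j_k,M_k^j,S_k^j$ for the matrices of $\gamma_k^j$.

A \emph{round of depth $N$} executes, for $j=1,\dots,m$ in turn, the maneuvers $\gamma^j_{-N},\dots,\gamma^j_N$, followed by a fixed linking maneuver to the base point of $\gamma_-^{j+1}$, where $\gamma_-^{m+1}:=\gamma_-^1$. The schedule $\gamma(0),\gamma(1),\dots$ consists of one maneuver from $x_0$ to the base point of $\gamma^1_-$, followed by infinitely many rounds of prescribed depths. It uses only finitely many different maneuvers.

At the start of a maneuver $\gamma$, the algorithm samples $v:=y-\bar x_\gamma(0)$. It then applies
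\begin{equation}\label{eq:input}
u=\bar u_\gamma(\tau)+K_\gamma(\tau)v,\qquad
K_\gamma(\tau):=-B(\tau)^\top\Omega(T_\gamma,\tau)^\top Q_\gamma^{-1}M_\gamma ,
\end{equation}
where $\tau$ is the time since the sample. Let $h_\gamma(z,v,\eta)$ be the value of $x(T_\gamma)-\bar x_\gamma(T_\gamma)$ produced by \eqref{eq:input} from $x(0)=\bar x_\gamma(0)+z$, with parameter $\eta$ and $d=0$. This map is known and is smooth near $(0,0,\theta_0)$. By \eqref{eq:Phi} and \eqref{eq:input},
\begin{equation}\label{eq:Dh}
h_\gamma(0,0,\theta_0)=0,\qquad Dh_\gamma(0,0,\theta_0)=\begin{bmatrix}M_\gamma&-M_\gamma&S_\gamma\end{bmatrix}.
\end{equation}

Within a round, let $v_k^j$ be the sample taken at the start of $\gamma_k^j$ for $|k|\le N$, and let $v^j_{N+1}$ be the sample taken at the start of the subsequent link. Given design parameters $\rho\in(0,1)$ and $\varepsilon>0$, define
\begin{equation}\label{eq:cost}
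V_N(z,\eta):=\sum_{j=1}^m\Bigg(\sum_{k=-N}^{N}\rho^{2|k|}\big|z^j_{k+1}-h_{\gamma_k^j}(z_k^j,v_k^j,\eta)\big|^2
+\rho^{2N}\!\!\sum_{k\in\{-N,N+1\}}\!\!|z_k^j-v_k^j|^2\Bigg)
\end{equation}
on the convex set
\[
\mathcal B_N:=\{(z,\eta):|z_k^j|\le\varepsilon\text{ for all }j,k,\ \ |\eta-\theta_0|\le\varepsilon\}.
\]
At the end of the round, $\hat\theta$ is reset to the $\eta$ component of the minimizer.

The closed loop is the hybrid system $\mathcal H$ with state $\xi=(x,\hat\theta,v,s,\ell,\tau)$, where $\ell$ is the position in the schedule and $s$ is the list of earlier samples of the current round:
\begin{equation}\label{eq:H}
\mathcal H:\left\{
\begin{aligned}
\dot\xi&=\big(f(x,\bar u_{\gamma(\ell)}(\tau)+K_{\gamma(\ell)}(\tau)v,\theta)+d,\,0,0,0,0,1\big)&&\xi\in C,\\
\xi^+&=\big(x,\ \hat\theta',\ y-\bar x_{\gamma(\ell+1)}(0),\ s',\ \ell+1,\ 0\big)&&\xi\in D,
\end{aligned}\right.
\end{equation}
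with $C:=\{0\le\tau\le T_{\gamma(\ell)}\}$ and $D:=\{\tau=T_{\gamma(\ell)}\}$. At the end of a round, $\hat\theta'$ is computed from $(s,v)$ as above and $s'$ is empty. At other jumps, $\hat\theta'=\hat\theta$, and $v$ is appended to $s$ if $\ell\ge1$. Initially $\hat\theta=\theta_0$, $v=y(0)-x_0$, $s$ is empty, and $\ell=\tau=0$.

\section{Convergence Analysis}\label{sec:conv}

Sampling \eqref{eq:sens} along the $j$-th probe gives
\begin{equation}\label{eq:samp}
e^j_{k+1}=M_k^je_k^j+S_k^j\vartheta,\qquad k\in\mathbb Z .
\end{equation}

\begin{assumption}[Exponential excitation]\label{as:EE}
If $e^1,\dots,e^m$ solve \eqref{eq:samp} with a common $\vartheta$ and grow at most polynomially in $|k|$, then $\vartheta$ and all $e^j$ are zero.
\end{assumption}

This is a finite rank test. Let $E_+^j$ be the real spectral subspace of $\Phi_{\gamma_+^j}$ for the eigenvalues of modulus at most one. Let $E_-^j$ be that of $\Phi_{\gamma_-^j}$ for the eigenvalues of modulus at least one. A solution of \eqref{eq:samp} grows at most polynomially exactly when $(e_0^j,\vartheta)\in E_-^j$ and $\Phi_0^j(e_0^j,\vartheta)\in E_+^j$. Hence Assumption~\ref{as:EE} says that the linear map
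\begin{equation}\label{eq:test}
(\vartheta,e_0^1,\dots,e_0^m)\mapsto\Big((e_0^j,\vartheta)\bmod E_-^j,\ \ \Phi_0^j(e_0^j,\vartheta)\bmod E_+^j\Big)_{j=1}^m
\end{equation}
is injective. On the variables of $V_N$ we use the norm given by
\[
\|(e,\vartheta)\|_\rho^2:=|\vartheta|^2+\sum_{j=1}^m\sum_{k=-N}^{N+1}\rho^{2|k|}|e_k^j|^2 .
\]

\begin{theorem}\label{th:main}
Suppose that Assumptions~\ref{as:ctrl} and~\ref{as:EE} hold. Choose $\rho\in(0,1)$ so that no eigenvalue of any $M_{\gamma_\pm^j}$ has modulus in $[\rho,1)\cup(1,1/\rho]$. Then there are $N_0\in\mathbb N$, constants $\varepsilon,\delta_0,T_0,c,\kappa>0$, and a compact set $\K\subset X\times U$ such that the following hold whenever all depths are at least $N_0$ and $\delta+\|d\|_\infty\le\delta_0$.
\begin{enumerate}
\item[(a)] The solution of $\mathcal H$ is complete, and $(x,u)$ stays in $\K$.
\item[(b)] In every round, $c\|\cdot\|_\rho^2\le D^2V_N\le\kappa\|\cdot\|_\rho^2$ on $\mathcal B_N$ as quadratic forms. In particular, the minimizer is unique.
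\item[(c)] A round of depth $N$ returns an estimate with
\[
|\hat\theta-\theta|\le\kappa\big(\rho^N\|\nu\|_\infty+\|d\|_\infty\big).
\]
\item[(d)] If the depths are $N_0,2N_0,4N_0,\dots$, then
\[
|\hat\theta(t)-\theta|\le\kappa\big(\mathrm e^{-ct}\|\nu\|_\infty+\|d\|_\infty\big)\qquad\forall t\ge T_0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
When $\nu=0$ and $d=0$, the estimate is exact after the first round. With a constant depth $N$, the algorithm stores $m(2N+2)$ samples and has noise gain $\kappa\rho^N$, while the admissible noise level $\delta_0$ does not depend on $N$. In case (d), the number of stored samples grows linearly in time. Actuator and model errors count as part of $d$, so the limiting accuracy is set by them and not by the sensor.
\end{remark}

\begin{example}\label{ex:scalar}
Take $\dot x=x^2+u+\theta$ with $X=(-2,2)$ and $U=\R$. Let $\gamma_\pm$ hold $x=\pm1$, and let $\gamma_0$ be any maneuver from $-1$ to $1$. The sensitivity equation is $\dot e=2\bar xe+\vartheta$. Polynomial growth in the past forces $e=\vartheta/2$ on $\gamma_-$, and then $e$ keeps the sign of $\vartheta$ forever. Polynomial growth in the future forces $e=-\vartheta/2$ on $\gamma_+$. Thus $\vartheta=0$ and $e=0$, and Theorem~\ref{th:main} applies with one probe.
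\end{example}

\subsection{Proof of Theorem~\ref{th:main}}
Lemma~\ref{lem:track} shows that the plant stays near the schedule for all time. Lemma~\ref{lem:lin} bounds the linearized residual from below, uniformly in $N$. Because of this uniformity, the nonlinear terms can be absorbed at a noise level that is independent of $N$.

\begin{lemma}\label{lem:track}
There are $\delta_1,\kappa>0$ and a compact $\K\subset X\times U$ such that, if $\delta+\|d\|_\infty\le\delta_1$, the plant under \eqref{eq:input} completes the entire schedule inside $\K$. At the start of each maneuver $\gamma$, the deviation $z^*:=x-\bar x_\gamma(0)$ and the sample satisfy $|z^*|,|v|\le\kappa(\delta+\|d\|_\infty)$. The next deviation differs from $h_\gamma(z^*,v,\theta)$ by at most $\kappa\|d\|_\infty$.
\end{lemma}

\begin{proof}
Only finitely many maneuvers occur. Hence there is $\varepsilon_0\in(0,1)$ such that, when $|z^*|$, $|v|$, $|\theta-\theta_0|$, and $\|d\|_\infty$ are at most $\varepsilon_0$, each maneuver is completed inside a fixed compact set and the second derivatives of $h_\gamma$ are bounded. On this set, the last claim follows from Gronwall's inequality.

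Put $\bar\delta:=\delta+\|d\|_\infty$. Since $v=z^*+\nu$, the terms linear in $z^*$ cancel by \eqref{eq:Dh}. The next deviation is therefore at most $\kappa_0(\bar\delta+|z^*|^2)$ for some $\kappa_0\ge1$. Choose $\delta_1$ with $4\kappa_0^2\delta_1\le1$ and $3\kappa_0\delta_1\le\varepsilon_0$. Then the inequality $|z^*|\le2\kappa_0\bar\delta$ holds initially, gives $|v|\le3\kappa_0\bar\delta\le\varepsilon_0$, and is inherited by the next deviation.
\end{proof}

For $(e,\vartheta)$ in the space of variables of $V_N$, put $r_k^j:=e_{k+1}^j-M_k^je_k^j-S_k^j\vartheta$. Let $L_N(e,\vartheta)$ be the vector that stacks, for all $j$, the entries $\rho^{|k|}r_k^j$ with $|k|\le N$, together with $\rho^Ne^j_{-N}$ and $\rho^Ne^j_{N+1}$.

\begin{lemma}\label{lem:lin}
Under the hypotheses of Theorem~\ref{th:main}, there are $N_0$ and $c_0,\kappa>0$ such that, for all $N\ge N_0$,
\[
c_0\|(e,\vartheta)\|_\rho\le|L_N(e,\vartheta)|\le\kappa\|(e,\vartheta)\|_\rho .
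\]
\end{lemma}

\begin{proof}
The upper bound holds because $\sum_{k\in\mathbb Z}\rho^{2|k|}<\infty$ and consecutive weights have a bounded ratio. For the lower bound, put
\[
\Delta:=|L_N(e,\vartheta)|+\rho^N|\vartheta| .
\]
Fix $j$, omit it from the notation, and let $\zeta_k:=(e_k,\vartheta)$. For $1\le k\le N$, the vectors $\chi_k:=\rho^k\zeta_k$ satisfy
\[
\chi_{k+1}=H\chi_k+b_k,\qquad H:=\rho\,\Phi_{\gamma_+},\qquad b_k:=\rho^{k+1}(r_k,0).
\]
We have $\sum_k|b_k|^2\le\Delta^2$ and $|\chi_{N+1}|\le\Delta$. By the choice of $\rho$, the matrix $H$ has no eigenvalue of modulus one, and its stable subspace is $E_+$. Let $\Pi$ be the spectral projection onto $E_+$. Solving forward in the stable part and backward in the unstable part gives
\begin{align*}
\Pi\chi_k&=H^{k-1}\Pi\chi_1+\sum_{l=1}^{k-1}H^{k-1-l}\Pi b_l,\\
(I-\Pi)\chi_k&=H^{k-N-1}(I-\Pi)\chi_{N+1}-\sum_{l=k}^{N}H^{k-1-l}(I-\Pi)b_l .
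\end{align*}
Both $H^i\Pi$ and $H^{-i}(I-\Pi)$ decay geometrically as $i\to\infty$. The second formula at $k=1$ and Young's convolution inequality therefore yield
\begin{equation}\label{eq:plus}
\operatorname{dist}(\zeta_1,E_+)\le\kappa\Delta,\qquad
\sum_{k=1}^{N+1}\rho^{2k}|\zeta_k|^2\le\kappa(|\zeta_1|^2+\Delta^2).
\end{equation}
The sequence $\rho^k\zeta_{-k}$, $0\le k\le N$, obeys a recursion of the same form. Its matrix is $\rho\,\Phi_{\gamma_-}^{-1}$, which has no eigenvalue of modulus one and has stable subspace $E_-$. Its forcing is $-\rho^{k+1}\Phi_{\gamma_-}^{-1}(r_{-k-1},0)$. Hence
\begin{equation}\label{eq:minus}
\operatorname{dist}(\zeta_0,E_-)\le\kappa\Delta,\qquad
\sum_{k=0}^{N}\rho^{2k}|\zeta_{-k}|^2\le\kappa(|\zeta_0|^2+\Delta^2).
\end{equation}
Also $|\zeta_1-\Phi_0\zeta_0|=|r_0|\le\Delta$. Thus the image of $(\vartheta,e_0^1,\dots,e_0^m)$ under \eqref{eq:test} has norm at most $\kappa\Delta$. That map is injective and independent of $N$, so $|\zeta_0^j|,|\zeta_1^j|\le\kappa\Delta$ for all $j$. Now \eqref{eq:plus} and \eqref{eq:minus} give
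\[
\|(e,\vartheta)\|_\rho\le\kappa|L_N(e,\vartheta)|+\kappa\rho^N|\vartheta| .
\]
Choosing $N_0$ with $\kappa\rho^{N_0}\le1/2$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Write $V_N=|\mathcal R|^2$, where $\mathcal R$ stacks the weighted residuals of \eqref{eq:cost} in the same order as $L_N$. Let $\varepsilon\le\varepsilon_0$, and suppose that all samples satisfy $|v_k^j|\le\varepsilon$. On $\mathcal B_N$, the derivative of $h_{\gamma_k^j}$ in $(z,\eta)$ is within $\kappa\varepsilon$ of $[M_k^j\ \ S_k^j]$, by \eqref{eq:Dh}. Summing with the weights gives
\begin{equation}\label{eq:pert}
|(D\mathcal R-L_N)(e,\vartheta)|\le\kappa_1\varepsilon\|(e,\vartheta)\|_\rho\quad\text{on }\mathcal B_N ,
\end{equation}
with $\kappa_1$ independent of $N$ and $\varepsilon$. In the direction $(e,\vartheta)$,
\[
\tfrac12D^2V_N=|D\mathcal R(e,\vartheta)|^2-\sum_{j}\sum_{|k|\le N}\rho^{2|k|}\big(z_{k+1}^j-h_{\gamma_k^j}\big)^{\!\top}D^2_{(z,\eta)}h_{\gamma_k^j}\big[(e_k^j,\vartheta),(e_k^j,\vartheta)\big].
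\]
Each factor $z_{k+1}^j-h_{\gamma_k^j}$ has norm at most $\kappa\varepsilon$ on $\mathcal B_N$. The double sum is therefore at most $\kappa_2\varepsilon\|(e,\vartheta)\|_\rho^2$ in absolute value, with $\kappa_2$ independent of $N$ and $\varepsilon$.

Fix $\varepsilon$ so that $\kappa_1\varepsilon\le c_0/2$ and $\kappa_2\varepsilon\le c_0^2/8$. Then choose $\delta_0\le\min\{\delta_1,\varepsilon\}$ so that Lemma~\ref{lem:track} bounds all deviations and samples by $\varepsilon$. Item (b) follows from the last two displays and Lemma~\ref{lem:lin}. Item (a) follows from Lemma~\ref{lem:track}.

Integrating \eqref{eq:pert} along a segment of $\mathcal B_N$ and using Lemma~\ref{lem:lin}, we obtain
\begin{equation}\label{eq:inj}
|\mathcal R(z,\eta)-\mathcal R(z',\eta')|\ge\tfrac{c_0}2\|(z-z',\eta-\eta')\|_\rho\quad\text{on }\mathcal B_N .
\end{equation}
The true deviations and parameter form a point $(z^*,\theta)\in\mathcal B_N$. By Lemma~\ref{lem:track}, its residuals in the first sum of \eqref{eq:cost} are at most $\kappa\|d\|_\infty$. Those in the second sum are at most $\|\nu\|_\infty$. Hence
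\[
|\mathcal R(z^*,\theta)|\le\kappa(\|d\|_\infty+\rho^N\|\nu\|_\infty).
\]
The residual of the minimizer is no larger. So \eqref{eq:inj} gives $|\hat\theta-\theta|\le(4/c_0)|\mathcal R(z^*,\theta)|$, which proves (c).

For (d), let $T_0$ be the end of the first round. A round of depth $N$ lasts at most $\kappa N$, and the depths double. Thus the estimate produced at depth $N$ is replaced by time $\kappa N$. The estimate in use at time $t\ge T_0$ therefore has $N\ge t/\kappa$, and (d) follows from (c).
\end{proof}

\section{Converse Analysis}\label{sec:lim}

The \emph{Floquet exponents} of a cycle $\gamma$ are $\lambda_i(\gamma):=T_\gamma^{-1}\log|\mu_i(M_\gamma)|$, for $1\le i\le n$. Let $\ulam_i$ and $\olam_i$ be the infimum and supremum of $\lambda_i$ over all cycles, and put $\ulam_0:=+\infty$ and $\olam_{n+1}:=-\infty$.

The plant has a \emph{sign change} if $\ulam_i<0<\olam_i$ for some $i$. For example, this holds if two hyperbolic equilibria with controllable linearizations have different numbers of unstable modes. If there is no sign change, the largest $q\in\{0,\dots,n\}$ with $\ulam_q\ge0$ satisfies
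\begin{equation}\label{eq:q}
\ulam_q\ \ge\ 0\ \ge\ \olam_{q+1}.
\end{equation}
We call the plant \emph{hyperbolic} if \eqref{eq:q} holds for some $q$ with both inequalities strict, and \emph{weakly hyperbolic} if it holds for some $q$ with at least one inequality strict. We call it \emph{degenerate} if it has no sign change and is not weakly hyperbolic. This requires the double equality $\ulam_q=0=\olam_{q+1}$ for some $0<q<n$.

\subsection{Error Floors}

\begin{theorem}\label{th:floor}
Suppose that Assumption~\ref{as:ctrl} holds and that the plant is weakly hyperbolic. For each compact $\K\subset X\times U$ there are $c,\kappa>0$ with the following property. Let $(\bar x,\bar u):[0,\infty)\to\K$ be a nominal trajectory from $x_0$, let $T\ge0$, and put $\Lambda:=(1+T)^n$. If $|\theta-\theta_0|\le c\Lambda^{-2}$, then $\dot x=f(x,\bar u,\theta)$ has a solution with
\begin{equation}\label{eq:shadow}
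|x(t)-\bar x(t)|\le\kappa\Lambda|\theta-\theta_0|\qquad\forall t\in[0,T].
\end{equation}
If the plant is hyperbolic, the same holds with $\Lambda:=1$ and on all of $[0,\infty)$.

Consequently, for every estimator whose nominal run stays in $\K$, the worst-case error at time $T$ over runs with $d=0$ and size at most $\delta$ is at least
\[
c\min\{\delta\Lambda^{-1},\Lambda^{-2}\}.
\]
For a hyperbolic plant and $\delta\le1$, this is $c\delta$ at all times.
\end{theorem}

\begin{example}
Restrict the plant of Example~\ref{ex:scalar} to $X=(1/2,2)$ or to $X=(-2,-1/2)$. The exponent of a cycle is the mean of $2\bar x$, so both restrictions are hyperbolic and have a floor. Neither stability nor instability alone removes it.
\end{example}

The proof closes pieces of an arbitrary trajectory into cycles (Lemma~\ref{lem:close}). Two published results (Lemmas~\ref{lem:ben} and~\ref{lem:BG}) then turn the information on cycles into a bound for the linearized equation (Lemma~\ref{lem:green}), and a contraction argument handles the nonlinear terms.

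\begin{lemma}\label{lem:close}
Let $x_*\in X$. Each point of $X$ has a neighborhood on which one can choose maneuvers $\alpha_x$ from $x_*$ to $x$, and $\beta_x$ from $x$ to $x_*$, such that $\Phi_{\alpha_x}$ and $\Phi_{\beta_x}$ depend smoothly on $x$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:close}.
\end{proof}

Let $\mathcal S$ be the semigroup of the matrices $\Phi_\gamma$ of cycles based at $x_0$. Consider a nominal trajectory $(\bar x,\bar u):[0,\infty)\to\K$ from $x_0$. Extend it to negative times by repeating a fixed cycle, and enlarge $\K$ accordingly. For integers $k\le l$, let $[k,l]$ denote its piece between times $k$ and $l$. By Lemma~\ref{lem:close} and compactness, there are maneuvers $\alpha_k$ from $x_0$ to $\bar x(k)$, and $\beta_k$ back, whose matrices and their inverses are bounded by a constant depending only on $\K$. Define
\begin{equation}\label{eq:Psi}
\Psi_{l,k}:=\Phi_{\alpha_l}^{-1}\Phi_{[k,l]}\Phi_{\alpha_k}
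=\big(\Phi_{\beta_l}\Phi_{\alpha_l}\big)^{-1}\big(\Phi_{\beta_l}\Phi_{[k,l]}\Phi_{\alpha_k}\big).
\end{equation}
Then $\Psi_{l,k}=\Psi_{l,l-1}\cdots\Psi_{k+1,k}$ and $|\Psi_{k+1,k}^{\pm1}|\le\kappa$. Both matrices in parentheses belong to $\mathcal S$. The first is bounded and has a bounded inverse. The second comes from a cycle of duration at least $l-k$.

Any semigroup of invertible real matrices is, in a suitable basis, block upper triangular with irreducible diagonal blocks. For a matrix $g$ of this block form, let $g^\circ$ be its block diagonal part. The map $g\mapsto g^\circ$ is multiplicative and preserves eigenvalues. The image of the semigroup is completely reducible, so its Zariski closure is reductive. Benoist's theorem, applied to this image, gives the following.

\begin{lemma}[{\cite{Benoist}; see \cite[Fact 2.11]{KP}}]\label{lem:ben}
For each semigroup of invertible real matrices, there are a finite subset $\mathcal F$ and $\kappa\ge1$ such that every element $g$ has some $g'\in\mathcal F$ with
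\[
\kappa^{-1}|\mu_i(g'g)|\le\sigma_i(g^\circ)\le\kappa|\mu_i(g'g)|\qquad\text{for all }i .
\]
\end{lemma}

\begin{lemma}[{\cite[Theorem A]{BG}}]\label{lem:BG}
Consider a continuous cocycle of invertible $n\times n$ matrices over a homeomorphism of a compact Hausdorff space, and let $0<q<n$. Suppose that $\sigma_{q+1}/\sigma_q$, evaluated on the $l$-step products, decays uniformly exponentially in $l$. Then there is a continuous invariant splitting $E\oplus F$ with $\dim E=q$ such that the largest $l$-step expansion on $F$, divided by the smallest on $E$, decays uniformly exponentially in $l$.
\end{lemma}

\begin{lemma}\label{lem:green}
Suppose that the plant is weakly hyperbolic. For the above trajectory and each integer $L\ge1$, there is a linear map $\mathcal T$ that sends $(w_k)_{0\le k<L}$ to a solution of
\begin{equation}\label{eq:inhom}
e_{k+1}=M_{[k,k+1]}e_k+w_k,\qquad0\le k<L,
\end{equation}
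with $\|\mathcal Tw\|_\infty\le\kappa L^n\|w\|_\infty$. If the plant is hyperbolic, such a map exists for $L=\infty$ with $\|\mathcal Tw\|_\infty\le\kappa\|w\|_\infty$.
\end{lemma}

\begin{proof}
Take $q$ from the definition of weak hyperbolicity, or of hyperbolicity if the latter holds. Put $a:=\min\{1,\ulam_q\}$ and $b:=\min\{1,-\olam_{q+1}\}$. Then $a,b\ge0$ and $a+b>0$, and both are positive in the hyperbolic case.

Triangularize the semigroup of the matrices $M_\gamma$ of cycles based at $x_0$. By \eqref{eq:Psi}, the upper left $n\times n$ block $Y_{l,k}$ of $\Psi_{l,k}$ has the same triangular form. Put $Z_{l,k}:=Y_{l,k}^\circ$. A cycle of duration at least $l-k$ has $|\mu_q|\ge\mathrm e^{a(l-k)}$ and $|\mu_{q+1}|\le\mathrm e^{-b(l-k)}$. Appending a cycle from $\mathcal F$ only increases the duration. So Lemma~\ref{lem:ben} and \eqref{eq:Psi} give, for all $k\le l$,
\begin{equation}\label{eq:gap}
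|Z_{k+1,k}^{\pm1}|\le\kappa,\qquad\sigma_q(Z_{l,k})\ge\kappa^{-1}\mathrm e^{a(l-k)},\qquad\sigma_{q+1}(Z_{l,k})\le\kappa\,\mathrm e^{-b(l-k)},
\end{equation}
where a condition with index $0$ or $n+1$ is omitted.

We claim that there are invariant projections $\Pi_k$ with
\begin{equation}\label{eq:dich}
|Z_{l,k}\Pi_k|\le\kappa\,\mathrm e^{-b(l-k)},\qquad|Z_{l,k}^{-1}(I-\Pi_l)|\le\kappa\,\mathrm e^{-a(l-k)} .
\end{equation}
For $q=0$ take $\Pi_k=I$, and for $q=n$ take $\Pi_k=0$. Otherwise, the two-sided matrix sequences satisfying \eqref{eq:gap} with the given constants form a compact shift-invariant set. Apply Lemma~\ref{lem:BG} to it, and let $\Pi_k$ project onto $F$ along $E$. By compactness, the angle between $E$ and $F$ is bounded below. Hence the singular values of $Z_{l,k}$ agree, up to bounded factors, with those of its two restrictions taken together. Once $l-k$ exceeds a uniform constant, the $q$ largest of the latter belong to $E$. Thus \eqref{eq:gap} implies \eqref{eq:dich}, with constants common to all trajectories in $\K$.

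Direct substitution shows that
\[
e_k:=\sum_{0\le i<k}Z_{k,i+1}\Pi_{i+1}w_i-\sum_{k\le i<L}Z_{i+1,k}^{-1}(I-\Pi_{i+1})w_i
\]
solves $e_{k+1}=Z_{k+1,k}e_k+w_k$. By \eqref{eq:dich}, this solution operator has norm at most $\kappa L$. If $a,b>0$, its norm is at most $\kappa$, also for $L=\infty$. Applying it to a sequence $w$ supported in one block, and keeping that block of $e$, solves the equation of that diagonal block with the same bound.

The triangular equation $e_{k+1}=Y_{k+1,k}e_k+w_k$ has bounded coefficients and at most $n$ blocks. Solving from the last block to the first gives a linear solution operator of norm at most $\kappa L^n$, or $\kappa$ in the hyperbolic case. The bounded changes of variables $M_{\alpha_k}$ transform this equation into \eqref{eq:inhom}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:floor}]
Take $L=\lfloor T\rfloor+1$, or $L=\infty$ in the hyperbolic case, and put $s:=|\theta-\theta_0|$. A solution of $\dot x=f(x,\bar u,\theta)$ near $\bar x$ corresponds to a sequence $z_k=x(k)-\bar x(k)$ with
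\[
z_{k+1}=M_{[k,k+1]}z_k+\mathcal N_k(z_k),
\]
where $\mathcal N_k$ is the remainder of the time-one map. These maps are defined and have bounded first and second derivatives in $(z,\theta)$ on a fixed neighborhood of $(0,\theta_0)$. So there is $\kappa_1\ge1$ such that $|\mathcal N_k(0)|\le\kappa_1s$, and $\mathcal N_k$ has Lipschitz constant at most $\kappa_1(R+s)$ on each small ball $|z|\le R$. By Lemma~\ref{lem:green}, we may also assume $\|\mathcal T\|\le\kappa_1\Lambda$.

Let $R:=2\kappa_1^2\Lambda s$. If $s\le c\Lambda^{-2}$ with $c$ small, then $R$ is small and $\kappa_1^2\Lambda(R+s)\le1/2$. The map $z\mapsto\mathcal T\mathcal N(z)$ then sends the ball $\|z\|_\infty\le R$ into itself and is a contraction. Its fixed point gives \eqref{eq:shadow} at integer times, and Gronwall's inequality gives it in between.

Finally, let $(\bar x,\bar u)$ be the nominal run of an estimator. Take $\kappa\ge1$ in \eqref{eq:shadow}, and choose $\theta$ with $s=\min\{\delta/(\kappa\Lambda),c\Lambda^{-2}\}$. The run with parameter $\theta$, initial state $x(0)$, and noise $\nu=\bar x-x$ on $[0,T]$, zero afterwards, has size at most $\delta$. Up to time $T$ it produces the measurement $\bar x$, and hence the same input and estimate as the nominal run. In one of the two runs, the error at time $T$ is at least $s/2$.
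\end{proof}

\subsection{Necessary and Sufficient Conditions}
A sign change alone does not suffice for convergence. The plant $\dot x=(x-\theta)^2+u$ on $X=\R$ has one, but $\theta$ cannot be told apart from a sensor offset. The next assumption excludes such special structure. Let $\mathfrak L$ be the Lie algebra generated by the vector fields $\hat f_u:=(f(\cdot,u,\cdot),0)$ on $X\times\Theta$, for $u\in U$. Its elements have the form $\hat g=(g,0)$.

\begin{assumption}[Rank condition]\label{as:rank}
There is $x_*\in X$ such that every $n\times(n+p)$ matrix $[A\ \ \phi]$ with $\operatorname{tr}A=0$ equals $Dg(x_*,\theta_0)$ for some $\hat g\in\mathfrak L$ with $g(x_*,\theta_0)=0$.
\end{assumption}

\begin{remark}
Assumption~\ref{as:rank} is generic, also among plants that are affine in $u$ and $\theta$. Fix $x_*$ and $u_0\ne u_1$, and put $\hat g:=\hat f_{u_1}-\hat f_{u_0}$. The value and Jacobian of an element of $\mathfrak L$ at $(x_*,\theta_0)$ form a vector of dimension $n':=n+n^2+np$. The assumption holds if these vectors are independent for the brackets $\operatorname{ad}_{\hat g}^{2k}\hat f_{u_0}$, $1\le k\le n'$. Their determinant is a polynomial in finitely many Taylor coefficients of $\hat f_{u_0}$ and $\hat g$. It is not the zero polynomial: for $\hat g=\partial/\partial x_1$, its entries are distinct partial derivatives of $f(\cdot,u_0,\cdot)$, each of order at most one in $\theta$.
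\end{remark}

\begin{theorem}\label{th:iff}
Suppose that Assumption~\ref{as:ctrl} holds, together with at least one of the following conditions.
\begin{enumerate}
\item[(A)] Some cycle has only negative Floquet exponents.
\item[(B)] Assumption~\ref{as:rank} holds and the plant is not degenerate.
\end{enumerate}
Then the following statements are equivalent.
\begin{enumerate}
\item[(i)] Some family of at most $p$ probes satisfies Assumption~\ref{as:EE}.
\item[(ii)] Some estimator has a noise gain of the form $\kappa\,\mathrm e^{-ct}$.
\item[(iii)] Some estimator has a noise gain with $\liminf_{t\to\infty}t^n\,\Gamma(t)=0$.
\end{enumerate}
Under (B), they hold if and only if the plant has a sign change.
\end{theorem}

Three more lemmas are needed. Lemma~\ref{lem:gain} bounds every noise gain by means of the sensitivity equation. Lemma~\ref{lem:zar} shows that the rank condition makes the cycles algebraically rich, and Lemma~\ref{lem:probe} uses this to construct probes.

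\begin{lemma}\label{lem:gain}
Suppose that an estimator has noise gain $\Gamma$. Let $(e,\vartheta)$, with $|\vartheta|=1$, solve \eqref{eq:sens} along its nominal run. Then, for all $T\ge T_0$,
\[
\Gamma(T)\,\max\Big\{1,\ \max_{0\le t\le T}|e(t)|\Big\}\ge1 .
\]
In particular, $\Gamma(T)\ge c\,\mathrm e^{-\kappa T}$.
\end{lemma}

\begin{proof}
Let $(\bar x,\bar u)$ be the nominal run, in which $\hat\theta(T)=\theta_0$ by Definition~\ref{def:gain}. Let $x_s$ be the solution with input $\bar u$, parameter $\theta_0+s\vartheta$, and initial state $x_0+se(0)$. As $s\downarrow0$, we have $x_s=\bar x+se+o(s)$ uniformly on $[0,T]$. With the noise $\bar x-x_s$ on $[0,T]$, zero afterwards, the estimator again returns $\theta_0$ at time $T$. The error is $s$, and the size of this run is $s\max\{1,\max_{[0,T]}|e|\}+o(s)$. Letting $s\downarrow0$ proves the first claim. The second follows by taking $e(0)=0$ and using Gronwall's inequality.
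\end{proof}

\begin{lemma}\label{lem:zar}
Suppose that Assumption~\ref{as:rank} holds. Let $\mathcal G$ be the Zariski closure in $\mathrm{GL}_{n+p}(\R)$ of the set $\mathcal S_*$ of matrices $\Phi_\gamma$ of cycles based at $x_*$. Then $\mathcal G$ contains every matrix $\left[\begin{smallmatrix}M&S\\0&I\end{smallmatrix}\right]$ with $\det M=1$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:zar}.
\end{proof}

\begin{lemma}\label{lem:probe}
Suppose that Assumption~\ref{as:rank} holds and that cycles $\gamma_\pm$ satisfy $\lambda_i(\gamma_-)<0<\lambda_i(\gamma_+)$ for some $i$. Then there are $p$ probes $(\gamma_-,\gamma_0^j,\gamma_+)$ that satisfy Assumption~\ref{as:EE}.
\end{lemma}

\begin{proof}
Let $E_\pm$ be the subspaces in \eqref{eq:test}, and put $E_\pm^0:=\{e:(e,0)\in E_\pm\}$. The latter are the corresponding spectral subspaces of $M_{\gamma_\pm}$. Hence $\dim E_-^0\le i-1$ and $\dim E_+^0\le n-i$, so
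\begin{equation}\label{eq:dim}
\dim E_-^0+\dim E_+^0\le n-1 .
\end{equation}
Counting eigenvalues gives $\dim E_\pm=\dim E_\pm^0+p$. Thus there are matrices $P_\pm$ with
\[
E_\pm=\{(e+P_\pm\vartheta,\vartheta):e\in E_\pm^0,\ \vartheta\in\R^p\}.
\]
Fix a maneuver $\alpha$ from the base point of $\gamma_-$ to $x_*$, and a maneuver $\beta$ from $x_*$ to the base point of $\gamma_+$. For $(g_1,\dots,g_p)\in\mathcal G^p$, consider the map \eqref{eq:test} with $m=p$ and $\Phi_0^j:=\Phi_\beta g_j\Phi_\alpha$. It is injective when one of its maximal minors is nonzero, and these minors are polynomials in $g_1,\dots,g_p$. The set $\mathcal S_*^p$ is Zariski dense in $\mathcal G^p$. So if the map is injective at one point of $\mathcal G^p$, it is injective at some point of $\mathcal S_*^p$. We can then take $\gamma_0^j$ to be $\alpha$, followed by the $j$-th of these cycles, followed by $\beta$.

It remains to find such a point of $\mathcal G^p$. By Lemma~\ref{lem:zar}, we can give $\Phi_0^j$ arbitrary upper blocks $M$ and $S_j$, subject only to $\det M=\det(M_\beta M_\alpha)$. By \eqref{eq:dim}, there is such an $M$ with $ME_-^0\cap E_+^0=\{0\}$, and there is a vector $w\notin ME_-^0+E_+^0$. Take
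\[
S_j:=P_+-MP_-+w\,\mathbf e_j^\top .
\]
An element of the kernel of \eqref{eq:test} has $e_0^j=a_j+P_-\vartheta$ with $a_j\in E_-^0$, and
\[
Me_0^j+S_j\vartheta-P_+\vartheta=Ma_j+\vartheta_jw\in E_+^0 .
\]
The choice of $w$ gives $\vartheta_j=0$, and the choice of $M$ then gives $a_j=0$. This holds for every $j$, so the kernel is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:iff}]
Theorem~\ref{th:main} shows that (i) implies (ii), and (ii) clearly implies (iii).

Assume (B). If the plant is weakly hyperbolic, letting $\delta\downarrow0$ in Theorem~\ref{th:floor} gives $\Gamma(T)\ge c(1+T)^{-n}$ for every noise gain. Since the plant is not degenerate, (iii) therefore implies a sign change. A sign change implies (i) by Lemma~\ref{lem:probe}.

Assume (A), and suppose that (i) fails. Let $\gamma_-$ be a cycle with negative exponents. Then
\[
E_-=\{(P\vartheta,\vartheta):\vartheta\in\R^p\},\qquad P:=(I-M_{\gamma_-})^{-1}S_{\gamma_-}.
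\]
Consider all probes $(\gamma_-,\gamma_0,\gamma_+)$ in which $\gamma_+$ is based at $x_0$. Each defines the subspace of those $\vartheta$ with $\Phi_{\gamma_0}(P\vartheta,\vartheta)\in E_+$. If these subspaces had trivial intersection, then so would at most $p$ of them, and the corresponding probes would make \eqref{eq:test} injective. Hence some unit vector $\vartheta$ lies in all of them.

Let $W$ be the span of the vectors $\Phi_{\gamma_0}(P\vartheta,\vartheta)$, over all maneuvers $\gamma_0$ from the base point of $\gamma_-$ to $x_0$. This space lies in $\R^n\times\R\vartheta$, so $\dim W\le n+1$. It is invariant under $\mathcal S$, because appending a cycle to $\gamma_0$ gives another such maneuver. By the choice of $\vartheta$, it lies in the subspace $E_+$ of every cycle based at $x_0$. Thus every element of $\mathcal S$ has spectral radius at most one on $W$.

Triangularize the restriction of $\mathcal S$ to $W$. By Lemma~\ref{lem:ben}, the block diagonal parts of its elements are uniformly bounded. Now take an estimator with noise gain $\Gamma$, and form \eqref{eq:Psi} along its nominal run. The matrices $\Psi_{l,k}$ preserve $W$, are block triangular on $W$, and have uniformly bounded block diagonal parts there.

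On $W$, split each factor of $\Psi_{l,0}=\Psi_{l,l-1}\cdots\Psi_{1,0}$ into its block diagonal and strictly upper parts, and expand the product. Terms with more than $n$ strictly upper factors vanish. There are at most $(1+l)^n$ other terms, and each is bounded by a constant. Hence $\Psi_{l,0}$ has norm at most $\kappa(1+l)^n$ on $W$.

Choose $\zeta\in W$ with parameter component $\vartheta$. The solution of \eqref{eq:sens} along the nominal run that starts from $\Phi_{\alpha_0}\zeta$ equals $\Phi_{\alpha_l}\Psi_{l,0}\zeta$ at time $l$. It therefore satisfies $|e(t)|\le\kappa(1+t)^n$. Lemma~\ref{lem:gain} gives $\Gamma(T)\ge c(1+T)^{-n}$, so (iii) fails.
\end{proof}

\section{Spacecraft Bias Torque Estimation}\label{sec:sc}
We apply the results to the bias torque problem of \cite{JSS}, using only the angular velocity dynamics
\begin{equation}\label{eq:euler}
J\dot\omega=-\omega\times J\omega+u+\theta,\qquad y=\omega+\nu .
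\end{equation}
Here $J=\operatorname{diag}(J_1,J_2,J_3)$ is the known inertia matrix, $u$ is the control torque, and $\theta\in\R^3$ is the bias. The attitude is neither measured nor regulated during the experiment. Let $X=\{|\omega|<\omega_M\}$ and $U=\{|u|<u_M\}$, where the rate limit $\omega_M>0$ is arbitrary and $u_M>|\theta_0|+|J|\omega_M^2$.

\begin{corollary}
If $J_1,J_2,J_3$ are distinct, then \eqref{eq:euler} has three probes satisfying Assumption~\ref{as:EE}, and Theorem~\ref{th:main} gives an exponentially decaying noise gain. If two of them coincide, every noise gain satisfies $\Gamma(t)\ge c(1+t)^{-3}$ for $t\ge T_0$.
\end{corollary}

\begin{proof}
Every segment in $X$, traversed slowly enough, is a nominal trajectory. It is a maneuver because $B=J^{-1}$. So Assumption~\ref{as:ctrl} holds. With $k_1:=(J_2-J_3)/J_1$ and $k_2,k_3$ defined cyclically, the state Jacobian is
\[
A(\omega)=\begin{bmatrix}0&k_1\omega_3&k_1\omega_2\\k_2\omega_3&0&k_2\omega_1\\k_3\omega_2&k_3\omega_1&0\end{bmatrix}.
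\]

Suppose that the moments are distinct, so that $k_1k_2k_3\ne0$. Pick $\omega\in X$ with no zero component. Then $A(\omega)$ has trace zero and determinant $2k_1k_2k_3\omega_1\omega_2\omega_3\ne0$. It has no eigenvalue on the imaginary axis, since an imaginary pair would force the third eigenvalue to be zero. Because $A(-\omega)=-A(\omega)$, the middle exponent $\lambda_2$ has opposite signs at the steady spins $\omega$ and $-\omega$.

We next check Assumption~\ref{as:rank} at $x_*=0$. Differences of the fields $\hat f_u$ span the constant fields in $\omega$. Bracketing these with $\hat f_u$ gives the linear fields with matrices $A(\mathbf e_i)$. Writing $E_{ij}:=\mathbf e_i\mathbf e_j^\top$, we have
\[
A(\mathbf e_3)=k_1E_{12}+k_2E_{21},\qquad[A(\mathbf e_1),A(\mathbf e_2)]=k_3(k_2E_{21}-k_1E_{12}).
\]
These matrices span $E_{12}$ and $E_{21}$. By cyclic symmetry we obtain all $E_{ij}$ with $i\ne j$, and hence all Jacobians $[A\ \ 0]$ with $\operatorname{tr}A=0$. Subtracting a constant field from $\hat f_u$ gives a field that vanishes at $(0,\theta_0)$ and has Jacobian $[0\ \ J^{-1}]$. The bracket of vanishing fields with Jacobians $[A\ \ 0]$ and $[0\ \ S]$ vanishes there and has Jacobian $\pm[0\ \ AS]$. Products of traceless matrices span $\R^{3\times3}$, so every $[0\ \ S]$ occurs. Lemma~\ref{lem:probe} now provides the probes.

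If instead $J_1=J_2$, say, then $k_3=0$ and $k_2=-k_1$. The matrix $A(\omega)$ is block triangular with skew-symmetric diagonal blocks, so all Floquet exponents vanish. The plant is weakly hyperbolic with $q=0$, and Theorem~\ref{th:floor} gives the lower bound.
\end{proof}

\section{Conclusion}\label{sec:end}
For smooth controllable plants with small noise and small prior errors, we showed that exponential excitation lets a hybrid estimator converge exponentially under persistent measurement noise. For plants with a stable cycle, and for nondegenerate plants satisfying a generic rank condition, this excitation is also necessary for an exponentially decaying noise gain. In the second class it is available exactly when a Floquet exponent changes sign. For hyperbolic plants, no deterministic estimator avoids an error proportional to the noise.

Theorem~\ref{th:iff} does not cover plants without a stable cycle that are degenerate or fail the rank condition. The frictionless pendulum, operated on a region containing both its lower and upper equilibria, is a degenerate example. The best exponent $c$, the largest admissible noise level, and the rates attainable with memory of fixed dimension also remain open.

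\begin{thebibliography}{99}
\bibitem{Sastry} S.~Sastry and M.~Bodson. \emph{Adaptive Control: Stability, Convergence, and Robustness}. Prentice-Hall, 1989.
\bibitem{Adetola} V.~Adetola and M.~Guay. Finite-time parameter estimation in adaptive control of nonlinear systems. \emph{IEEE Trans. Automat. Control}, 53(3):807--811, 2008.
\bibitem{Hartman} M.~Hartman, N.~Bauer, and A.~R. Teel. Robust finite-time parameter estimation using a hybrid systems framework. \emph{IEEE Trans. Automat. Control}, 57(11):2956--2962, 2012.
\bibitem{Saoud} A.~Saoud, R.~S. Johnson, and R.~G. Sanfelice. Robust hybrid finite-time parameter estimation without persistence of excitation. arXiv:2603.02534, 2026.
\bibitem{JSS} R.~S. Johnson, A.~Saoud, and R.~G. Sanfelice. Robust finite-time parameter estimation for nonlinear systems with linear parametric uncertainty. arXiv:2611.38237, 2026.
\bibitem{Milanese} M.~Milanese and A.~Vicino. Optimal estimation theory for dynamic systems with set membership uncertainty: an overview. \emph{Automatica}, 27(6):997--1009, 1991.
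\bibitem{Tse} D.~N.~C. Tse, M.~A. Dahleh, and J.~N. Tsitsiklis. Optimal asymptotic identification under bounded disturbances. \emph{IEEE Trans. Automat. Control}, 38(8):1176--1190, 1993.
\bibitem{Musavi} N.~Musavi, Z.~Guo, G.~E. Dullerud, and Y.~Li. Finite sample identification of analytic nonlinear systems. arXiv:2608.29908, 2026.
\bibitem{Annabi} A.~M. Annabi, J.-B. Pomet, D.~Prandi, and L.~Sacchelli. Controlled excitation for identification of nonlinear systems with saturated outputs. arXiv:2611.09188, 2026.
\bibitem{Armstrong} E.~H. Armstrong. Some recent developments of regenerative circuits. \emph{Proc. IRE}, 10(4):244--260, 1922.
\bibitem{Dawson} S.~Dawson, C.~Grebogi, T.~Sauer, and J.~A. Yorke. Obstructions to shadowing when a Lyapunov exponent fluctuates about zero. \emph{Phys. Rev. Lett.}, 73:1927--1930, 1994.
\bibitem{Smith} L.~A. Smith, M.~C. Cu\'ellar, H.~Du, and K.~Judd. Exploiting dynamical coherence: a geometric approach to parameter estimation in nonlinear models. \emph{Phys. Lett. A}, 374, 2010.
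\bibitem{Horbelt} W.~Horbelt and J.~Timmer. Asymptotic scaling laws for precision of parameter estimates in dynamical systems. \emph{Phys. Lett. A}, 310:269--280, 2003.
\bibitem{Palmer} K.~J. Palmer. Exponential dichotomies and transversal homoclinic points. \emph{J. Differential Equations}, 55:225--256, 1984.
\bibitem{Beyn} W.-J. Beyn. The numerical computation of connecting orbits in dynamical systems. \emph{IMA J. Numer. Anal.}, 10:379--405, 1990.
\bibitem{Colonius} F.~Colonius and W.~Kliemann. \emph{The Dynamics of Control}. Birkh\"auser, 2000.
\bibitem{KP} F.~Kassel and R.~Potrie. Eigenvalue gaps for hyperbolic groups and semigroups. \emph{J. Mod. Dyn.}, 18, 2022. Numbering follows arXiv:2002.07015.
\bibitem{Benoist} Y.~Benoist. Propri\'et\'es asymptotiques des groupes lin\'eaires. \emph{Geom. Funct. Anal.}, 7:1--47, 1997.
\bibitem{BG} J.~Bochi and N.~Gourmelon. Some characterizations of domination. \emph{Math. Z.}, 263:221--231, 2009.
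\bibitem{GST} R.~Goebel, R.~G. Sanfelice, and A.~R. Teel. \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}. Princeton University Press, 2012.
\bibitem{AS} W.~Ambrose and I.~M. Singer. A theorem on holonomy. \emph{Trans. Amer. Math. Soc.}, 75:428--443, 1953.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:close}}\label{app:close}
Fix $x'\in X$ and a maneuver $\gamma$ from $x_*$ to $x'$. Replace its input by
\[
\bar u_\gamma(\tau)+B(\tau)^\top\Omega(T_\gamma,\tau)^\top w,\qquad w\in\R^n .
\]
For small $w$ and small changes of the initial state, the result is a nominal trajectory. Its endpoint, its transition matrix, and its Gramian depend smoothly on these data. In particular, it remains a maneuver. The derivative of the endpoint in $w$ at $w=0$ is the nonsingular matrix $Q_\gamma$. By the implicit function theorem, we can choose $w$ smoothly in $x$ so that the endpoint is any given $x$ near $x'$. This defines $\alpha_x$.

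For $\beta_x$, start from a maneuver from $x'$ to $x_*$, move its initial state to $x$, and choose $w$ in the same way so that the endpoint stays at $x_*$. \qed

\section{Proof of Lemma~\ref{lem:zar}}\label{app:zar}
The argument is modeled on the holonomy bundle construction of \cite{AS}. The Zariski closure of a semigroup of invertible matrices is a group; see \cite[Section~2.8]{KP}. Thus $\mathcal G$ is a closed Lie subgroup of $\mathrm{GL}_{n+p}(\R)$.

Let $\alpha$ be a maneuver from $x_*$ to $x$, and let $\beta$ be a maneuver back. Since $\Phi_\beta\Phi_\alpha\in\mathcal G$, we have $\Phi_\alpha\mathcal G=\Phi_\beta^{-1}\mathcal G$. This coset therefore depends only on $x$, and we denote it by $\mathcal G_x$. Note that $\mathcal G_{x_*}=\mathcal G$. By Lemma~\ref{lem:close}, the cosets have smooth local representatives. Hence
\[
\mathcal P:=\{(x,Z):x\in X,\ Z\in\mathcal G_x\}
\]
is a smooth submanifold of $X\times\mathrm{GL}_{n+p}(\R)$ and a fiber bundle over $X$.

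For $\hat g\in\mathfrak L$, define the vector field
\[
\hat g^\sharp(x,Z):=\big(g(x,\theta_0),\ D\hat g(x,\theta_0)Z\big).
\]
It generates the flow of $\hat g$ together with the derivative of that flow, restricted to the invariant set $\theta=\theta_0$. Consequently, $\hat g\mapsto\hat g^\sharp$ preserves Lie brackets.

Appending a short piece with constant input $u$ to a maneuver gives a maneuver. So the forward flow of $\hat f_u^\sharp$ preserves $\mathcal P$, and $\hat f_u^\sharp$ is tangent to $\mathcal P$. Brackets of tangent fields are tangent, so $\hat g^\sharp$ is tangent to $\mathcal P$ for every $\hat g\in\mathfrak L$.

If $g(x_*,\theta_0)=0$, then $\hat g^\sharp(x_*,I)=(0,D\hat g(x_*,\theta_0))$ is tangent to the fiber $\mathcal G$. Thus $D\hat g(x_*,\theta_0)$ belongs to the Lie algebra of $\mathcal G$. By Assumption~\ref{as:rank}, this Lie algebra contains every matrix $\left[\begin{smallmatrix}A&\phi\\0&0\end{smallmatrix}\right]$ with $\operatorname{tr}A=0$. These matrices form the Lie algebra of the connected group in the statement, which is therefore contained in $\mathcal G$. \qed

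\end{document}
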